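# On the Smoothness of Conditional Expectation Functionals after a Random Linear Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real function $\lambda$ of a random vector $X$, let $\Gamma(\lambda)=\mathbf E[Z\varphi(\mathbf E[Y|\lambda(X)])]$. This functional need not be continuous in the sup norm. This paper adds to the index a random linear function of $d\ge2$ bounded regressors, and averages the absolute differences of $\Gamma$ over its coefficient. It assumes only that these regressors have a square-integrable joint density, that $\mathbf E[Y|X]$ and $\mathbf E[Z|X]$ are bounded, and that $\varphi$ has two bounded derivatives. Uniformly over all Borel indices bounded by one, the averaged $\ell$-th difference, $\ell\in\{1,2\}$, under a fixed perturbation of size $\eta$ is $O(\eta^{\min\{\ell,(d-1)/2\}})$, with an extra factor $\sqrt{\log(1/\eta)}$ when $d=2\ell+1$. Apart from that factor, the bound is sharp over this class of densities. Over indices with a bounded third moment, order 1 holds for every such density if and only if $d\ge4$, and order 2 if and only if $d\ge6$.

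Keywords and Phrases: Conditional Expectation Functionals, Uniform Modulus of Smoothness, Random Projections, Fisher Information, Generated Regressors

AMS Classifications: 60, 62

## 1 Introduction

Let $X=(X_1,X_2)$ be a random vector with $X_1\in\mathbf R^d$, let $Y$ and $Z$ be random variables, and let $\varphi$ be a real function. Song (2012) studies the *conditional expectation functional*

$$\Gamma:\lambda\longmapsto\mathbf E\big[Z\,\varphi(\mathbf E[Y|\lambda(X)])\big]$$

on a class $\Lambda$ of Borel indices with the sup norm. His Theorem 1 asserts that $|\Gamma(\lambda_1)-\Gamma(\lambda_2)|\le C\|\lambda_1-\lambda_2\|_\infty^2$ under conditions on the regression functions and on the level sets of the indices. This does not hold as stated (Example 1 below). A bound of order 2 has to concern second differences, or the remainder after a linear term.

The attraction of such a bound is that it involves no derivatives of the indices or of their difference. This paper asks whether it is available for *all* indices once their linear part is drawn at random. For a random vector $\theta\in\mathbf R^d$, define the tilted functional

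$$\Gamma_\theta(\lambda)\equiv\mathbf E\big[Z\,\varphi(\mathbf E[Y|\lambda(X)+\theta^\top X_1])\big].$$

Here $\theta$ is held fixed inside $\mathbf E$, and $\mathbf E_\theta$ will denote the average over $\theta$.

**Definition 1:** The *averaged uniform moduli* of $\Gamma$ on a convex class $\Lambda$ are

$$\Delta_1(\eta)\equiv\sup\mathbf E_\theta|\Gamma_\theta(\lambda+u)-\Gamma_\theta(\lambda)|,$$

$$\Delta_2(\eta)\equiv\sup\mathbf E_\theta|\Gamma_\theta(\lambda+u)-2\Gamma_\theta(\lambda)+\Gamma_\theta(\lambda-u)|.$$

The suprema are over $\lambda$ and $u$, not depending on $\theta$, such that $\|u\|_\infty\le\eta$ and the indices displayed lie in $\Lambda$.

Hahn and Ridder (2013) compute the derivative of such functionals along smooth parametric paths. The expansions of Escanciano, Jacho-Chávez and Lewbel (2014) and Mammen, Rothe and Schienle (2016) allow nonparametric indices, but assume regularity of the conditional expectations over the class. For arbitrary indices, Chidambaram, Lee, McSwiggen and Rezchikov (2024) show that the closely related expected calibration error is lower semicontinuous but can be discontinuous. They restore continuity by adding independent noise to each prediction. A tilt is drawn only once, so the index remains a function of $X$.

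The main result is that these $d$ random numbers control perturbations in all directions of the function space. Suppose that $X_1$ is bounded with a square-integrable density $f$, that the regressions are bounded, and that $\varphi$ has two bounded derivatives. Let $\theta$ be uniform on a ball of radius $\sigma\le1/10$, and put $s=\eta\,(\|f\|_2^2/\sigma^d)^{1/(d-1)}$. For $s\le 1/2$, the moduli on the class of all Borel indices bounded by one are at most a constant times the following entries.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| $\Delta_1$ | $s^{1/2}$ | $s\sqrt{\log(1/s)}$ | $s$ | $s$ | $s$ |
| $\Delta_2$ | $s^{1/2}$ | $s$ | $s^{3/2}$ | $s^2\sqrt{\log(1/s)}$ | $s^2$ |

No continuity of $\lambda$, $f$ or the regressions is needed. There is no trimming, and the density of the index may vanish. Apart from the logarithms, every entry is sharp over square-integrable densities. For indices with a bounded third moment, the thresholds $d=4$ and $d=6$ are exact. Even when $X_1$ is uniform on a ball and the indices are bounded, order 1 fails for $d=2$ and order 2 fails for $d\le4$.

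Several ingredients are borrowed. The Fourier estimate (2) below is the argument of Kaufman (1968) and Falconer (1982) for projections, applied to the graph of $\lambda$; see also Peres and Schlag (2000). Random linear perturbations are a standard device in the theory of prevalence (Hunt, Sauer and Yorke (1992)). Small denominators are handled by a maximal form of the inequality of Glaeser (1963), as in Lions and Villani (1995). The comparison with a coarsened index follows the plan of Song (2012), with noise in place of discretization. The planar counterexample uses a configuration of points and lines due to Pohoata (2026).

## 2 Main Results

Let $B$ be the closed unit ball of $\mathbf R^d$ and $|S|$ the Lebesgue measure of a set $S$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\varphi$, unless stated otherwise. Two classes of Borel indices are considered:

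$$\Lambda_\infty\equiv\{\lambda:\|\lambda\|_\infty\le1\},\qquad \Lambda_3\equiv\{\lambda:\mathbf E|\lambda(X)|^3\le1\}.$$

**Assumption 1:** (i) $d\ge2$, and $X_1$ takes values in $B$ and has a density $f\in L^2(\mathbf R^d)$.
(ii) $\theta$ is uniform on $\sigma B$, where $0<\sigma\le1/10$.

**Assumption 2:** (i) $\mathbf E[Y|X]$ and $\mathbf E[Z|X]$ take values in $[-1,1]$.
(ii) $\varphi$ is twice differentiable on $[-1,1]$ with bounded derivatives.

The vector $X_2$ is unrestricted and may be absent. Replacing $Y$ and $Z$ by their conditional expectations given $X$ does not change $\Gamma_\theta$, so we take $|Y|,|Z|\le1$.

The lower bounds use the following *test model*: $\varphi(y)=y$, and $Y=Z=X_2$ is a fair random sign independent of $X_1$. In this model $\Gamma_\theta(\lambda)$ is the second moment of the conditional expectation of $Y$. It vanishes whenever $\lambda$ depends on $x_1$ only.

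The next example explains the form of Definition 1.

**Example 1:** (a) Let $X=(U_1,U_2)$ be uniform on $[0,1]^2$, $Y=Z=U_2$ and $\varphi(y)=y$. For $t\in[1/4,1/2]$, let $\lambda_t(X)=(1-t)U_1+tU_2$, with $\lambda_t=0$ off the square. The densities of $\lambda_t(X)$ are at most 2, and the regression is linear. On any segment from a point of the square to $(0,0)$ or $(1,1)$, $\lambda_t$ changes at rate at least $1/4$. Hence Assumptions 1-2 of Song (2012) hold.

A bound of order 2 on first differences would make $t\mapsto\Gamma(\lambda_t)$ constant. However, $\Gamma(\lambda_{1/4})=1/4+1/72$ and $\Gamma(\lambda_{1/2})=1/4+1/24$.

(b) In the test model, fix $\theta$. Let $u$ move $\theta^\top x_1$ to the nearest even multiple of $\eta$ when $x_2=1$, and to the nearest odd multiple when $x_2=-1$. Then $\|u\|_\infty\le\eta$, $\Gamma_\theta(0)=0$ and $\Gamma_\theta(u)=1$. Thus the suprema in Definition 1 cannot be taken inside the average. ■

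We first measure the roughness of weighted densities of the tilted index. Let $T$ and $W$ be random variables with $W$ bounded. Let $q_W$ be the density, when it exists, of the measure

$$A\longmapsto\mathbf E\big[W1\{T+\theta^\top X_1\in A\}\big].$$

Fix a smooth even probability density $K$ supported in $[-1,1]$. Write $K_\eta(t)=K(t/\eta)/\eta$, and let a bar denote convolution with $K_\eta$. For $0\le W\le1$ and $q=q_W$, define

$$N_1(W,T)\equiv\|q-\bar q\|_1+\eta\|\bar q'\|_1,$$

$$N_2(W,T)\equiv\|q-\bar q\|_1+\eta^2\|\bar q''\|_1+\eta^2\int\frac{(\bar q')^2}{\bar q},$$

with $0/0=0$. Both are countably subadditive in $W$; for the last term this follows from the Cauchy-Schwarz inequality. For $s>0$, put

$$\omega_\ell(s)\equiv\Big\{s^{2\ell}+\int_1^\infty\min(1,s\tau)^{2\ell}\,\tau^{-d}\,d\tau\Big\}^{1/2}.$$

For $s\le1/2$, $\omega_\ell(s)$ is comparable to the entry for $\Delta_\ell$ in the table. If $d\ge2\ell+2$, then $\omega_\ell(s)\le Cs^\ell$ for all $s>0$.

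**Lemma 1:** *Suppose that Assumption 1 holds and $0\le W\le1$. Suppose also that on $\{W>0\}$, $T$ takes values in a fixed interval of length 2. Let*

$$m\equiv\mathbf EW,\qquad f_W\equiv f\cdot\mathbf E[W|X_1=\cdot\,],\qquad a\equiv\sigma^{-d}\|f_W\|_2^2 .$$

*Then $q_W$ exists for almost every $\theta$, and for all $\eta,\rho\in(0,1]$ and $\ell\in\{1,2\}$,*

$$\mathbf E_\theta N_\ell(W,T)\le C\{m+(a\rho^{d-1})^{1/2}\}\,\omega_\ell(\eta/\rho).\tag{1}$$

**Proof:** The Fourier transform of the measure is

$$\hat q(\tau)=\int e^{-i\tau\theta^\top x}f(x)\,\mathbf E[We^{-i\tau T}|X_1=x]\,dx .$$

This is the $d$-dimensional Fourier transform, evaluated at $\tau\theta$, of a function that does not depend on $\theta$ and is dominated by $f_W$. Plancherel's theorem in $\theta$ gives

$$\mathbf E_\theta|\hat q(\tau)|^2\le Ca|\tau|^{-d}.\tag{2}$$

Since $d\ge2$ and $|\hat q|\le1$, a density $q\in L^2$ exists for almost every $\theta$. Both $q$ and $\bar q$ vanish outside an interval $I$ of length 5.

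Define the local maximal function

$$\mathcal Mg(t)\equiv\sup_{0<h\le\rho}\frac1h\int_{t-h}^{t+h}|g|.$$

If $g\ge0$ is smooth, Taylor's formula and $g(t\pm h)\ge0$ give $|g'|\le g/h+h\,\mathcal M(g'')$ for $0<h\le\rho$. Taking $h=\min\{\rho,(g/\mathcal M(g''))^{1/2}\}$ where $g>0$, we obtain

$$(g')^2\le4g\,\{\mathcal M(g'')+g/\rho^2\}.\tag{3}$$

Put $s=\eta/\rho$. By (3), the last term of $N_2$ is at most $4\eta^2\int_I\mathcal M(\bar q'')+4ms^2$. It therefore suffices to bound the $L^1(I)$ norms of

$$g-\bar g,\qquad\eta^\ell\bar g^{(\ell)},\qquad\text{and, for }\ell=2,\quad\eta^2\mathcal M(\bar g''),\tag{4}$$

at $g=q$. These norms are subadditive in $g$.

Choose a Schwartz function $\Phi$ with $0\le\hat\Phi\le1$ and $\hat\Phi=1$ on $[-1,1]$. Split $q$ into $q*\Phi_\rho$ and $q-q*\Phi_\rho$, where $\Phi_\rho(t)=\Phi(t/\rho)/\rho$.

For $g=q*\Phi_\rho$, we have $\|g^{(\ell)}\|_1\le Cm\rho^{-\ell}$. Since $K$ is even, the first two functions in (4) have $L^1$ norm at most $Cms^\ell$. Also

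$$\mathcal M(\bar g'')\le2\rho^{-2}\,\bar q*H_\rho,\qquad\text{where } H(t)\equiv\sup_{|y|\le1}|\Phi''(t+y)|,$$

and $H_\rho(t)=H(t/\rho)/\rho$. As $H$ is integrable, the third function obeys the same bound.

For $g=q-q*\Phi_\rho$, the transform $\hat g$ vanishes on $[-1/\rho,1/\rho]$ and $|\hat g|\le|\hat q|$. The multipliers $1-\hat K(\eta\tau)$ and $(\eta\tau)^\ell\hat K(\eta\tau)$ are bounded in modulus by $C\min(1,\eta|\tau|)^\ell$. By (2) and the Hardy-Littlewood maximal inequality, each function in (4) has mean squared $L^2$ norm at most

$$Ca\int_{1/\rho}^\infty\min(1,\eta\tau)^{2\ell}\tau^{-d}\,d\tau\le Ca\rho^{d-1}\omega_\ell(s)^2 .$$

The Cauchy-Schwarz inequality on $I$ and in $\theta$ completes the proof. ■

By splitting $W$ according to the integer part of $T$, we see that $q_W$ exists for almost every $\theta$ for any $T$ and any bounded $W$.

On the convex cone $\{(v_0,v_1,v_2):|v_1|,|v_2|\le v_0\}$, define $\Psi(v)\equiv v_2\varphi(v_1/v_0)$, with $\Psi(0)=0$. Assumption 2(ii) gives

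$$|\nabla\Psi|\le C,\qquad|\nabla^2\Psi|\le C/v_0.\tag{5}$$

With $T=\lambda(X)$, write $p\equiv(q_1,q_Y,q_Z)$. For a bounded perturbation $u=u(X)$, write $p^u\equiv(q_u,q_{Yu},q_{Zu})$. Then

$$\Gamma_\theta(\lambda)=\int\Psi(p).$$

This is the limit as $\eta\to0$ of $\int\Psi(\bar p)$, which is continuous in $\theta$, so $\Gamma_\theta(\lambda)$ is measurable in $\theta$. Define

$$D^\eta_\theta(\lambda)[u]\equiv-\int_{\{\bar q_1>0\}}\nabla\Psi(\bar p)\cdot(\overline{p^u})'.$$

Finally, let $\mathcal N_\ell(\eta)$ be the supremum of $\mathbf E_\theta N_\ell(W,\lambda(X))$ over $\lambda\in\Lambda$ and $0\le W\le1$. The following lemma reduces everything to this quantity.

**Lemma 2:** *Suppose that Assumptions 1-2 hold, $\Lambda$ is convex and $0<\eta\le1$. Then $\Delta_\ell(\eta)\le C\mathcal N_\ell(\eta)$ for $\ell\in\{1,2\}$. Moreover, if $\lambda,\lambda+u\in\Lambda$ and $\|u\|_\infty\le\eta$, then*

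$$\mathbf E_\theta\big|\Gamma_\theta(\lambda+u)-\Gamma_\theta(\lambda)-D^\eta_\theta(\lambda)[u]\big|\le C\mathcal N_2(\eta),\tag{6}$$

$$\mathbf E_\theta\big\|\mathbf E[Y|(\lambda+u)(X)+\theta^\top X_1]-\mathbf E[Y|\lambda(X)+\theta^\top X_1]\big\|_2^2\le C\mathcal N_2(\eta).\tag{7}$$

**Proof:** Let $T_\alpha\equiv\lambda(X)+\alpha u(X)+\theta^\top X_1$, and let $p_\alpha$ be the vector $p$ for the index $\lambda+\alpha u$. Here $\alpha\in[0,1]$, or $\alpha\in[-1,1]$ for second differences. Put $G(\alpha)\equiv\int\Psi(\bar p_\alpha)$. Every weight in $[-1,1]$ is a difference of two weights in $[0,1]$, so (5) gives

$$\mathbf E_\theta|\Gamma_\theta(\lambda+\alpha u)-G(\alpha)|\le C\,\mathbf E_\theta\|p_\alpha-\bar p_\alpha\|_1\le C\mathcal N_\ell(\eta).\tag{8}$$

The components of $\bar p_\alpha(t)$ are $\mathbf E[VK_\eta(t-T_\alpha)]$ for $V\in\{1,Y,Z\}$. For $k\in\{1,2\}$, their $k$-th derivatives in $\alpha$ are $(-\eta)^k\bar q_W^{(k)}$, with $W=V(u/\eta)^k\in[-1,1]$. In this proof all weighted densities refer to the index $\lambda+\alpha u$. Since $0\le\bar q_{W^\pm}\le\bar q_1$,

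$$\frac{(\bar q_W')^2}{\bar q_1}\le\frac{2(\bar q_{W^+}')^2}{\bar q_{W^+}}+\frac{2(\bar q_{W^-}')^2}{\bar q_{W^-}}.$$

Consequently, for each $\alpha$,

$$\mathbf E_\theta\int|\partial_\alpha\bar p_\alpha|\le C\mathcal N_1(\eta),\tag{9}$$

$$\mathbf E_\theta\int\Big\{|\partial_\alpha^2\bar p_\alpha|+\frac{|\partial_\alpha\bar p_\alpha|^2+\eta^2|\partial_t\bar p_\alpha|^2}{\bar q_1}\Big\}\le C\mathcal N_2(\eta).\tag{10}$$

Apply Taylor's formula in $\alpha$ to $\Psi(\bar p_\alpha(t)+(\varepsilon,0,0))$, use (5), integrate in $t$, and let $\varepsilon\downarrow0$. Note that $\partial_\alpha\bar p_\alpha$ vanishes wherever $\bar q_1$ does. By (9), $\mathbf E_\theta|G(1)-G(0)|\le C\mathcal N_1(\eta)$. By (10), both

$$\mathbf E_\theta|G(1)-2G(0)+G(-1)|\qquad\text{and}\qquad\mathbf E_\theta|G(1)-G(0)-D^\eta_\theta(\lambda)[u]|$$

are at most $C\mathcal N_2(\eta)$. Together with (8), this proves the bounds on $\Delta_\ell$ and (6).

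For (7), let $\xi$ have density $K$ and be independent of $X$. Put $R_\alpha\equiv\mathbf E[Y|T_\alpha+\eta\xi]$. This is the orthogonal projection of $\mathbf E[Y|T_\alpha]$ onto the functions of $T_\alpha+\eta\xi$. Hence

$$\|\mathbf E[Y|T_\alpha]-R_\alpha\|_2^2=\int\frac{q_Y^2}{q_1}-\int\frac{\bar q_Y^2}{\bar q_1}\le C\|p_\alpha-\bar p_\alpha\|_1 .$$

Let $R_\alpha^\varepsilon$ be $\bar q_Y/(\bar q_1+\varepsilon)$ evaluated at $T_\alpha+\eta\xi$. Its derivative in $\alpha$ is bounded in modulus by

$$C\,\frac{|\partial_\alpha\bar p_\alpha|+\eta|\partial_t\bar p_\alpha|}{\bar q_1+\varepsilon}$$

at the same point. Since $T_\alpha+\eta\xi$ has density $\bar q_1$, (10) yields $\mathbf E_\theta\|R_1^\varepsilon-R_0^\varepsilon\|_2^2\le C\mathcal N_2(\eta)$. Letting $\varepsilon\downarrow0$ and using the triangle inequality gives (7). ■

We can now state the main result.

**Theorem 1:** *Suppose that Assumptions 1-2 hold and $\Lambda=\Lambda_\infty$. Let*

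$$\rho\equiv(\sigma^d/\|f\|_2^2)^{1/(d-1)},\qquad 0<\eta\le\rho/2 .$$

*(i) For $\ell\in\{1,2\}$, $\Delta_\ell(\eta)\le C\omega_\ell(\eta/\rho)$.*

*(ii) If $\lambda,\lambda+u\in\Lambda$ and $\|u\|_\infty\le\eta$, then the left side of (7) is at most $C\omega_2(\eta/\rho)$.*

*(iii) If in addition $d\ge4$, then $p^u$ is absolutely continuous for almost every $\theta$, and*

$$\mathbf E_\theta\big|\Gamma_\theta(\lambda+u)-\Gamma_\theta(\lambda)-D_\theta(\lambda)[u]\big|\le C\omega_2(\eta/\rho),$$

*where $D_\theta(\lambda)[u]\equiv-\int_{\{q_1>0\}}\nabla\Psi(p)\cdot(p^u)'$ is linear in $u$.*

**Proof:** We have $\|f\|_2^2\ge1/|B|>1/6$, so $\rho\le1$. In Lemma 1, $m\le1$ and $a\rho^{d-1}\le1$. Thus $\mathcal N_\ell(\eta)\le C\omega_\ell(\eta/\rho)$, and Lemma 2 gives (i) and (ii).

For (iii), put $\eta_j\equiv2^{-j}\eta$. Apply (6) to the perturbation $2^{-j-1}u$, once with bandwidth $\eta_j$ and once with $\eta_{j+1}$. Subtracting and using linearity in $u$, we find

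$$\mathbf E_\theta\big|D_\theta^{\eta_j}(\lambda)[u]-D_\theta^{\eta_{j+1}}(\lambda)[u]\big|\le C2^j\omega_2(2^{-j}\eta/\rho).$$

For $d\ge4$, the sum of the right side over $j\ge0$ is at most $C\omega_2(\eta/\rho)$.

By (2), $\mathbf E_\theta\int\tau^2|\hat q_W|^2<\infty$ when $d\ge4$. So for almost every $\theta$, the compactly supported function $p^u$ has a derivative in $L^1$. This derivative vanishes almost everywhere on $\{q_1=0\}$, because $p^u$ vanishes there. As $j\to\infty$, the smoothed derivative converges to it in $L^1$, and $\nabla\Psi(\bar p)\to\nabla\Psi(p)$ boundedly almost everywhere on $\{q_1>0\}$. Hence $D_\theta^{\eta_j}(\lambda)[u]\to D_\theta(\lambda)[u]$. Fatou's lemma and (6) finish the proof. ■

Thus for $d\ge6$ the remainder in (iii) has order 2, and by (ii) the conditional expectation itself is Lipschitz in the index in mean square. The theorem can be applied conditionally on any estimator $\hat\lambda\in\Lambda_\infty$ that is independent of $\theta$. If $\hat\lambda$ is uniformly consistent for $\lambda$, the remainder is then $O_P(\|\hat\lambda-\lambda\|_\infty^2)$, however rough $\hat\lambda$ may be. The theorem makes no assertion at a prescribed value of $\theta$.

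We turn to lower bounds. For $0<b\le1/100$, call $S\subset B$ a *$b$-dust* if it is a union of $n=\lfloor1/(48b)\rfloor$ nonoverlapping cubes of side $b/(2\sigma\sqrt d)$. Then

$$c\,b^{d-1}\sigma^{-d}\le|S|\le C\,b^{d-1}\sigma^{-d}.\tag{11}$$

The cubes can be arranged inside a single cube of side $2|S|^{1/d}$.

**Lemma 3:** *In the test model with Assumption 1(ii), let $X_1$ be uniform on a $b$-dust. Let $\eta=b/M$ for a positive integer $M$, and let $u(x)=\eta x_2$. For each $\ell\in\{1,2\}$ there is an index $\lambda$ such that the $\ell$-th difference of $\Gamma_\theta$ in Definition 1, taken without absolute value, has mean at least $M^{-\ell}/2$. All the tilted indices involved take values in $[0.39,0.86]$.*

**Proof:** Let $z_1,\dots,z_n$ be the centers of the cubes. Let $\lambda_0$ equal a constant $y_i\in[1/2,3/4]$ on the $i$-th cube. On that cube, the tilted index $\lambda_0+bX_2+\theta^\top X_1$ is within $b/4$ of $y_i+\theta^\top z_i+bX_2$.

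Call the cube isolated if $y_i+\theta^\top z_i$ is at distance more than $3b$ from $y_k+\theta^\top z_k$ for all $k\ne i$. On an isolated cube, the conditional expectation of $Y$ given the tilted index equals $Y$. If the $y_i$ are drawn independently and uniformly, then for each $\theta$ a cube fails to be isolated with probability at most $24nb\le1/2$. Hence for some choice of the $y_i$, the function

$$g(k)\equiv\mathbf E_\theta\Gamma_\theta(\lambda_0+ku),\qquad k\in\mathbf Z,$$

satisfies $g(M)\ge1/2$. Also $g$ is even and $g(0)=0$.

One of the increments $g(k+1)-g(k)$, $0\le k<M$, is therefore at least $1/(2M)$. Let $\delta$ be the largest of the second differences $g(k+1)-2g(k)+g(k-1)$ for $0\le k<M$. Evenness gives $g(k+1)-g(k)\le(k+1/2)\delta$, so $1/2\le g(M)\le M^2\delta/2$. In either case, take $\lambda=\lambda_0+ku$ for the relevant $k$. ■

Lemma 3 will be combined with the following observation. Partition $B$ into sets on which the tilted index takes values in disjoint intervals. In the test model, $\Gamma_\theta$ is then the probability-weighted sum of the functionals for the individual sets. A set on which $\lambda=u=0$ contributes nothing, and there the tilted index lies in $[-0.1,0.1]$.

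**Theorem 2:** *Let $d\ge2$, $\ell\in\{1,2\}$, $\Lambda=\Lambda_\infty$, and let Assumption 1(ii) hold. There are $c,C>0$, depending only on $d$, with the following property. Whenever $s\equiv\eta\sigma^{-d/(d-1)}\le c$, there is a density $f$ on $B$ with $\|f\|_2\le C$ for which, in the test model,*

$$\Delta_\ell(\eta)\ge c\,s^{\min\{\ell,(d-1)/2\}}.$$

*If $d\ge2\ell+1$, $f$ can be taken uniform on $B$.*

**Proof:** Fix $c_1\le1/100$ so small that for every $b\le c_1\sigma^{d/(d-1)}$, there is a $b$-dust $S\subset B$ with $|S|\le\min\{1,|B|/2\}$. This is possible by (11). Assume $s\le c_1$, and set $\lambda=u=0$ off $S$.

If $d\ge2\ell+1$, let $f$ be uniform, and let $b=M\eta$ be the largest multiple of $\eta$ not exceeding $c_1\sigma^{d/(d-1)}$. Then $P\{X_1\in S\}\ge c$ and $M\le c_1/s$. Lemma 3 gives $\Delta_\ell(\eta)\ge cs^\ell$.

Otherwise take $b=\eta$. Put mass $|S|^{1/2}$ uniformly on $S$, and the remaining mass uniformly on $B\setminus S$. Then $\|f\|_2^2\le1+2/|B|$. Lemma 3 with $M=1$ and (11) give $\Delta_\ell(\eta)\ge|S|^{1/2}/2\ge cs^{(d-1)/2}$. ■

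In particular, over densities with a fixed sufficiently large bound on $\|f\|_2$, the worst-case moduli are small exactly when $\eta$ is small relative to $\sigma^{d/(d-1)}$. The proof uses only that $x\mapsto\theta^\top x$ is $\sigma$-Lipschitz and bounded by $\sigma$ on $B$. No other random function with these two properties can improve on the lower bounds.

When the index may be unbounded, the two borderline dimensions can be decided.

**Theorem 3:** *Suppose that Assumptions 1-2 hold, $\Lambda=\Lambda_3$ and $\ell\in\{1,2\}$.*

*(i) If $d\ge2\ell+2$, then $\Delta_\ell(\eta)\le C(1+\sigma^{-d/2}\|f\|_2)\,\eta^\ell$ for all $\eta\in(0,1]$.*

*(ii) If $d\le2\ell+1$, then for each $\sigma$ there is a square-integrable density on $B$ for which, in the test model, $\limsup_{\eta\to0}\eta^{-\ell}\Delta_\ell(\eta)=\infty$.*

**Proof:** (i) Let $T=\lambda(X)$ with $\lambda\in\Lambda_3$, and let $0\le W\le1$. For $k\in\mathbf Z$, put $W_k\equiv W1\{k\le T<k+1\}$. Let $m_k$ and $a_k$ be the corresponding quantities in Lemma 1, and take $\rho_k\equiv(1+|k|)^{-3/2}$. Subadditivity and (1) give

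$$\mathbf E_\theta N_\ell(W,T)\le C\eta^\ell\sum_k\big\{m_k\rho_k^{-\ell}+a_k^{1/2}\rho_k^{(d-1)/2-\ell}\big\}.$$

Since $\ell\le2$, $\sum_km_k\rho_k^{-\ell}\le\mathbf E(2+|T|)^3\le C$. The functions $f_{W_k}$ are nonnegative with sum at most $f$, so $\sum_ka_k\le\sigma^{-d}\|f\|_2^2$. As $d-1-2\ell\ge1$, the remaining sum is at most

$$\Big(\sum_ka_k\Big)^{1/2}\Big(\sum_k\rho_k\Big)^{1/2}\le C\sigma^{-d/2}\|f\|_2 .$$

Now apply Lemma 2.

(ii) Constants may depend on $\sigma$ here. By (11), for large $j_0$ there are disjoint $2^{-j}$-dusts $S_j\subset B$, $j\ge j_0$, of total volume at most $|B|/2$, such that the numbers $\varepsilon_j\equiv|S_j|^{1/2}/j$ satisfy $\sum_j\varepsilon_j(j+1)^3\le1$. Put mass $\varepsilon_j$ uniformly on $S_j$, and the remaining mass uniformly on the rest of $B$. The resulting density is square integrable because $\sum_j j^{-2}<\infty$.

Let $\eta=2^{-J}$. On $S_j$, $j_0\le j\le J$, use the perturbation of Lemma 3 with $M=2^{J-j}$, and add the constant $j$ to the index given there. Set $\lambda=u=0$ elsewhere. The indices involved belong to $\Lambda_3$, and their tilted ranges on the different sets are disjoint. Therefore

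$$\Delta_\ell(\eta)\ge\frac12\sum_{j=j_0}^J\varepsilon_j2^{-(J-j)\ell}\ge c\,\eta^\ell\sum_{j=j_0}^J\frac{2^{j(\ell-(d-1)/2)}}{j}.$$

The last sum diverges as $J\to\infty$. ■

The low-dimensional examples above use densities with tall peaks. The last result shows that the failure of order $\ell$ for $d\le2\ell$ does not depend on such peaks. The case of first differences requires an arithmetic construction, which is given in the appendix.

**Lemma 4:** *Consider the test model with $d=2$, $X_1$ uniform on $B$, $\Lambda=\Lambda_\infty$, and Assumption 1(ii) with $\sigma$ fixed. For every $\varepsilon>0$, $\Delta_1(\eta)\ge\eta^{3/4+\varepsilon}$ for all sufficiently small $\eta$.*

**Theorem 4:** *Consider the test model with $X_1$ uniform on $B$, $\Lambda=\Lambda_\infty$, and Assumption 1(ii) with $\sigma$ fixed. If $\ell\in\{1,2\}$ and $2\le d\le2\ell$, then*

$$\frac{\Delta_\ell(\eta)}{\eta^\ell\sqrt{\log(1/\eta)}}\longrightarrow\infty\qquad\text{as }\eta\to0 .$$

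**Proof:** The case $\ell=1$ is Lemma 4. For $\ell=2$, take $\lambda(x)=\sigma|x_1|^2$ and $u(x)=\eta x_2$. Up to an additive constant, the tilted index is $\sigma|X_1+\theta/(2\sigma)|^2$, and $|\theta/(2\sigma)|\le1/2$. Its density $q$ vanishes for $t<0$ and equals $(d/2)\sigma^{-d/2}t^{d/2-1}$ for $0<t<\sigma/4$.

We have $\Gamma_\theta(\lambda)=0$ and

$$\Gamma_\theta(\lambda+u)=\Gamma_\theta(\lambda-u)=\int\frac{\{q(t+\eta)-q(t-\eta)\}^2}{2\{q(t+\eta)+q(t-\eta)\}}\,dt .$$

For $\eta<\sigma/8$, the interval $(-\eta,\eta)$ contributes $(2\eta/\sigma)^{d/2}/2$. This settles $d=2$ and $d=3$. For $d=4$, the integrand equals $2\eta^2/(\sigma^2t)$ on $(\eta,\sigma/4-\eta)$, so $\Delta_2(\eta)$ is at least a constant times $\eta^2\log(1/\eta)$ for small $\eta$. ■

Two questions remain open. We do not know whether the logarithm in Theorem 1 is needed for bounded indices when $d=2\ell+1$. We also do not know the exact orders for a bounded density when $d\le2\ell$. For $d=2$ and $\ell=1$, the order lies between $1/2$ and $3/4$.

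## 3 Appendix: Proof of Lemma 4

For $z=(z^1,z^2)\in\mathbf R^2$ and $\beta\in\mathbf R$, let $L_\beta(z)\equiv z^2-\beta z^1$. The following configuration is that of Pohoata (2026) for the minimal distance problem of Cohen, Pohoata and Zakharov (2025). Its short proof is included for completeness.

**Lemma A1:** *For every $\varepsilon>0$ and all sufficiently small $h>0$, there are $n\ge h^{-3/2+\varepsilon}$ points $z_i\in[-1/4,1/4]^2$ and slopes $\beta_i\in[-1,1]$ such that $|L_{\beta_i}(z_k-z_i)|\ge h$ for all $k\ne i$.*

**Proof:** Fix a totally real number field of degree $D>\max\{1,1/\varepsilon\}$, embedded in $\mathbf R$. Constants may depend on this field. Let $N$ be the largest integer with $(8N^2)^{-D}\ge h$.

Consider pairs $(a,b)$ of algebraic integers in the field such that all conjugates of $a$ are at most $N$ in modulus, all conjugates of $b$ are at most $N^2$ in modulus, and $\operatorname{Tr}b=0$. The integers form a lattice of rank $D$, and those of trace zero form a lattice of rank $D-1$. So the number of pairs is at least

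$$cN^{D}N^{2(D-1)}\ge c\,h^{-3/2+1/D}.$$

To each pair assign

$$z=\Big(\frac a{4N},\ \frac{a^2+b}{8N^2}\Big),\qquad\beta=\frac aN .$$

For two distinct pairs,

$$L_\beta(z'-z)=\frac{\nu}{8N^2},\qquad\text{where }\nu\equiv(a'-a)^2+b'-b .$$

If $a'\ne a$, then $\operatorname{Tr}\nu=\operatorname{Tr}(a'-a)^2>0$. If $a'=a$, then $\nu=b'-b\ne0$. Thus $\nu$ is a nonzero algebraic integer whose conjugates are at most $6N^2$ in modulus. Its norm is at least 1 in modulus, so $|\nu|\ge(6N^2)^{1-D}$. Hence $|L_\beta(z'-z)|\ge(8N^2)^{-D}\ge h$. ■

**Proof of Lemma 4:** Define $h$ by $\eta=\sigma h^2/8$, and take the configuration of Lemma A1. Let $Q_i$ be the square with center $z_i$ and side $h/20$. These squares are disjoint and contained in $B$. Define

$$A_i\equiv\{z\in Q_i:\operatorname{dist}(L_{\beta_i}(z-z_i),\,h^2\mathbf Z)\le h^2/100\},$$

$$\Theta_i\equiv\{\gamma(-\beta,1):\ \sigma/2\le\gamma\le3\sigma/5,\ |\beta-\beta_i|\le h/10\}.$$

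For small $h$, $\Theta_i\subset\sigma B$, and

$$P\{X_1\in A_i\}\ge ch^2,\qquad P\{\theta\in\Theta_i\}\ge ch .$$

On $\bigcup_iA_i$, set $\lambda=1/2$ and $u=\eta x_2$. Set $\lambda=u=0$ elsewhere. Fix $\theta=\gamma(-\beta,1)\in\Theta_i$, so that $\theta^\top z=\gamma L_\beta(z)$.

**Fact 1:** The values of the tilted index $\lambda+u+\theta^\top X_1$ on $A_i$ differ from its values off $A_i$.

**Proof:** Off $\bigcup_kA_k$ the tilted index is at most $0.1$, and on $A_i$ it exceeds $0.3$. For $z\in A_i$ and $z'\in A_k$ with $k\ne i$,

$$|L_\beta(z'-z)|\ge h-\frac h{20}-\frac{2(1+|\beta|)h}{40}\ge\frac{4h}5 .$$

Hence $|\theta^\top(z'-z)|\ge2\sigma h/5>2\eta$.

**Fact 2:** On $A_i$, the values of the tilted index for $X_2=1$ differ from those for $X_2=-1$.

**Proof:** For $z\in A_i$, replacing $\beta_i$ by $\beta$ changes $L_{\beta_i}(z-z_i)$ by at most $h^2/400$. So $\theta^\top(z-z_i)/(\gamma h^2)$ is within $1/50$ of an integer. In the same units, the two values of $u$ differ by

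$$\frac{2\eta}{\gamma h^2}=\frac{\sigma}{4\gamma}\in\Big[\frac5{12},\frac12\Big],$$

which is more than $1/25$ away from every integer.

By Facts 1 and 2, when $\theta\in\Theta_i$ the conditional expectation of $Y$ given the tilted index equals $Y$ on $\{X_1\in A_i\}$. Since $\Gamma_\theta(\lambda)=0$,

$$\Delta_1(\eta)\ge\mathbf E_\theta\Gamma_\theta(\lambda+u)\ge\sum_iP\{X_1\in A_i\}\,P\{\theta\in\Theta_i\}\ge c\,h^{3/2+\varepsilon}.$$

As $h=(8\eta/\sigma)^{1/2}$, the last expression exceeds $\eta^{3/4+\varepsilon}$ for small $\eta$. ■
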